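# A SHORT PROOF OF EMPIRICAL BAYES ORACLE UNCERTAINTY QUANTIFICATION FOR REGRESSION

Claude

*Autonomous unpublished manuscript*

Belitser and Ghosal showed that, in high-dimensional linear regression with an arbitrary design, an inflated empirical Bayes credible ball has oracle size at every parameter and covers uniformly under an excessive bias restriction. We derive this theorem, together with their contraction theorem, from one elementary exponential inequality with a free parameter $h$. Taking $h=1/2$ gives contraction and size, and taking $h$ small gives coverage. The argument treats model selection and model averaging together and needs weaker conditions on the tuning constants. It also identifies the exact range of the oracle parameter $\tau$ for which coverage holds.

## 1. Introduction

In linear regression with many predictors, the mean response can be estimated at a rate that adapts to unknown sparsity. Reporting that accuracy is harder, since in general no confidence ball can both have adaptive size and cover at every parameter value [Li [10], Baraud [1], Nickl and van de Geer [12]]. Coverage is therefore sought on a subset of the parameter space, described for instance by a polished tail condition [Szabó et al. [13]] or by an excessive bias restriction (EBR) [Belitser [3]].

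For sparse sequences, Belitser and Nurushev [6] constructed an empirical Bayes ball of oracle size that covers under EBR. Belitser and Ghosal [4] did so for the model

$$Y=\mathrm X\theta+\sigma\varepsilon, \tag{1.1}$$

where $\mathrm X\neq 0$ is any fixed $n\times p$ matrix, $\sigma>0$ is known and $\varepsilon$ is standard normal in $\mathbb R^n$. Belitser and Nurushev [5] developed the theory for general projection structures. The proof in [4] consists of two separate analyses of the posterior. One shows that the center of the ball is accurate, and the other shows that the selected model, which determines the radius, is rarely too small.

In this paper we obtain both facts from one inequality. It compares the loss of a model drawn from the posterior, with coefficient $1-h$, to the squared bias of any fixed model, with coefficient $1+h$. The price is a term of order $1/h$ times the complexity of the drawn model. For $h=1/2$ the prior penalty absorbs this term, and an oracle inequality results. For small $h$ the two coefficients nearly agree. Under EBR the inequality can then hold only if the complexity term is large, which is the required lower bound on the radius. The proof uses only the normal and chi-squared moment generating functions and a geometric series.

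Section 2 states the results. Section 3 compares the argument with earlier work and gives two by-products. All proofs are in Section 4.

## 2. Setup and main results

### 2.1. *Notation and conventions*

Let $\mathcal I$ be the family of nonempty sets $I\subseteq\{1,\dots,p\}$ for which the submatrix $\mathrm X_I$ has linearly independent columns. Let $\mathrm H_I$ be the orthogonal projection onto their span, so that $\mathrm H_I$ has rank $|I|$. We write $B(x,\rho)$ for the closed Euclidean ball, and put

$$v(I)=|I|\log(ep/|I|),\qquad d(I,\theta)=\|\mathrm X\theta-\mathrm H_I\mathrm X\theta\|^2 .$$

Note that $v(I)\ge |I|\ge1$. For $\tau>0$, a *$\tau$-oracle* $I_o^\tau(\theta)$ is any minimizer of $d(I,\theta)+\tau\sigma^2v(I)$ over $\mathcal I$. The *oracle rate* $r(\theta)$ is given by

$$r^2(\theta)=\min_{I\in\mathcal I}\{d(I,\theta)+\sigma^2v(I)\}.$$

Constants may depend on the tuning parameters $\kappa,\varkappa,\tau,\gamma$, but never on $n,p,\mathrm X,\sigma$ or the true parameter $\theta_0$.

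### 2.2. *Empirical Bayes: EBMS and EBMA*

The prior of [4] gives model $I$ a weight proportional to $e^{-\varkappa v(I)}$. Within the model it uses a $g$-prior with $g=\kappa$, whose mean is estimated by least squares. The product of the prior weight and the resulting marginal likelihood is proportional to $e^{-Q(I)/2}$, where

$$Q(I)=\sigma^{-2}\|Y-\mathrm H_IY\|^2+\operatorname{pen}(I),\qquad \operatorname{pen}(I)=2\varkappa v(I)+|I|\log(1+\kappa).$$

Given $I$, the empirical Bayes posterior satisfies

$$\mathrm X\theta\mid(Y,I)\sim \mathrm N_n\Big(\mathrm H_IY,\ \frac{\kappa\sigma^2}{1+\kappa}\mathrm H_I\Big). \tag{2.1}$$

There are two ways to weight the models; see (2.7)–(2.10) and (2.12) of [4].

- *Model selection* (EBMS) uses $\check\pi(I|Y)=\mathbb 1\{I=\hat I\}$, where $\hat I$ minimizes $Q$ and ties are broken by any measurable rule.
- *Model averaging* (EBMA) uses $\tilde\pi(I|Y)=e^{-Q(I)/2}/\sum_{J\in\mathcal I}e^{-Q(J)/2}$.

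The symbol $\hat\pi$ denotes either posterior and $\hat\theta$ its mean, so that $\mathrm X\hat\theta=\sum_I\hat\pi(I|Y)\mathrm H_IY$.

We assume throughout that $\varkappa\ge6$ and $\kappa>0$. This is weaker than condition (2.6) of [4], which forces $\varkappa>6$ and $\log(1+\kappa)>1$. It gives

$$12\,v(I)\le\operatorname{pen}(I)\le A\,v(I),\qquad A\triangleq2\varkappa+\log(1+\kappa). \tag{2.2}$$

### 2.3. *Prediction*

Theorems 1–3 are numbered as in [4]. The first one controls the center of the ball.

**THEOREM 1 (Prediction).** *For all $\theta_0\in\mathbb R^p$ and $M>0$,*

$$\mathrm E_{\theta_0}\hat\pi\big(\|\mathrm X\theta-\mathrm X\theta_0\|\ge Mr(\theta_0)\,|\,Y\big)\le \frac{2A}{M^2},\qquad \mathrm E_{\theta_0}\|\mathrm X\hat\theta-\mathrm X\theta_0\|^2\le2A\,r^2(\theta_0).$$

### 2.4. *Uncertainty quantification*

**DEFINITION 1.** The EBR class with structural parameters $(t,\tau)$ is

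$$\Theta_{\rm eb}(t,\tau)=\big\{\theta\in\mathbb R^p:\ d(I_o^\tau(\theta),\theta)\le t\sigma^2v(I_o^\tau(\theta))\big\}.$$

Let $\hat\rho^2=\sigma^2v(\hat I)$. The main theorem holds with either posterior mean as the center.

**THEOREM 2 (Coverage and oracle size).** *Let $\tau>A$. For all $t,\epsilon_1,\epsilon_2>0$ there are $M=M(t,\epsilon_1)$ and $L=L(\epsilon_2)$ such that*

$$\sup_{\theta_0\in\Theta_{\rm eb}(t,\tau)}\mathrm P_{\theta_0}\big(\mathrm X\theta_0\notin B(\mathrm X\hat\theta,M\hat\rho)\big)\le\epsilon_1,\qquad \sup_{\theta_0\in\mathbb R^p}\mathrm P_{\theta_0}\big(\hat\rho\ge Lr(\theta_0)\big)\le\epsilon_2 .$$

**REMARK 1.** The hypothesis in [4] is $\tau>\bar\tau=[4\varkappa(e+1)+2e\log(1+\kappa)]/(e-2)$. Since $\bar\tau\ge 2eA/(e-2)>7A$, Theorem 2 contains the original statement. The constant $M$ produced by the proof decreases in $\tau$, so one value serves for all $\tau>\bar\tau$.

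The radius can also be taken from the EBMA posterior. For $\gamma\in(0,1)$, let

$$\tilde\rho=\inf\{\rho:\tilde\pi(\|\mathrm X\theta-\mathrm X\hat\theta\|\le\rho\,|\,Y)\ge1-\gamma\}.$$

**THEOREM 3 (EBMA coverage and oracle size).** *Theorem 2 remains true with $M[\log(ep)]^{1/2}\tilde\rho$ in place of $M\hat\rho$ in the coverage relation, and $\tilde\rho$ in place of $\hat\rho$ in the size relation.*

## 3. Discussions and extensions

*Comparison with the original proof.* The proof of Theorem 2 in [4] has four ingredients.

1. The Laplace transform of the indefinite form $Y'(\mathrm H_I-\mathrm H_J)Y$ is estimated through matrix inverse and determinant inequalities.
2. The models are split according to their rates. One part is handled by a fourth moment bound, and the other by a maximal inequality (Lemma 1 there).
3. Small models are excluded by comparing each of them with an auxiliary model that spans both it and the $\tau$-oracle. This takes a second Laplace transform estimate (Lemma 2 there).
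4. A further summation over models gives the size relation.

Lemma 1 below replaces all four. With the loss placed in the exponent, the bias cancels exactly, and each Gaussian integral involves only one projection. No splitting of the models is then needed. The auxiliary models disappear because EBR bounds the error $2h\,d(I_o^\tau,\theta_0)$ caused by the mismatch between $1-h$ and $1+h$.

*Relation to the literature.* Two steps are taken from [4]: bounding a posterior weight by a fractional power of a posterior odds ratio, and reducing coverage to an accurate center and a lower bound on the radius. The papers [5, 6] allow more general noise than we do and give exponential tail bounds.

Putting the loss in the exponent and summing with Kraft-type weights is the information-theoretic method of Barron and Cover [2] and Zhang [14]. Chatterjee and Barron [8] applied it to $\ell_0$-penalized regression after discretizing the coefficients. Identity (4.3) below is the form this device takes for a least squares fit, and we make no claim of priority for it.

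For the EBMS estimator, risk bounds like that of Theorem 1 go back to Birgé and Massart [7]. For exponential weights, see Leung and Barron [9] and Montuelle and Le Pennec [11], who also put a quadratic compensating term in the exponent. The sharp inequality of [9] and the deviation inequalities of [11] require a temperature of at least $4\sigma^2$, whereas EBMA has temperature $2\sigma^2$. Our contribution is to arrange these ideas into one inequality that yields the lower bound on the radius as well as the upper bounds. No result from the papers above is used in the proofs.

*Other families of models.* The proofs of Theorems 1 and 2 use no relation between different models. They apply unchanged to any finite family of subspaces, with $|I|$ read as the dimension, provided that the complexities satisfy $v(I)\ge\max(1,|I|)$ and $\sum_I2^{|I|}e^{-5v(I)/2}\le1$.

*The range of $\tau$.* Retaining one term that the proof discards gives the exact threshold for $\tau$. This fact is not needed for Theorems 1–3.

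**PROPOSITION 1.** *Suppose that $\log(1+\kappa)\ge1$, as is the case in [4], and let $\tau>0$. The coverage assertion of Theorem 2, with $M$ free of $n,p,\mathrm X$, holds if and only if $\tau>A-1$.*

## 4. Proofs

By rescaling, assume $\sigma=1$. Fix $\theta_0$ and write

$$f=\mathrm X\theta_0,\qquad r=r(\theta_0),\qquad d(I)=d(I,\theta_0),\qquad \ell(I)=\|\mathrm H_IY-f\|^2 .$$

Let $\mathbb P$ and $\mathbb E$ refer to drawing $Y$ from $\mathrm P_{\theta_0}$ and then $(I,\theta)$ from $\hat\pi(\cdot|Y)$. In the EBMS case the drawn model is $\hat I$.

**LEMMA 1.** *Fix $J\in\mathcal I$ and $h\in(0,1/2]$, and let*

$$T=(1-h)\ell(I)+\operatorname{pen}(I)-\frac5h\,v(I)-(1+h)d(J)-\operatorname{pen}(J).$$

*Then $\mathbb E\,e^{hT/4}\le1$ for both posteriors.*

**PROOF.** For every model $I$,

$$\hat\pi(I|Y)\le e^{h[Q(J)-Q(I)]/2}. \tag{4.1}$$

Indeed, both kinds of weights are at most $\min(1,z)\le z^h$, where $z=e^{[Q(J)-Q(I)]/2}$.

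Put $u_I=f-\mathrm H_If$ and $D(I)=\|Y-\mathrm H_IY\|^2-\|\varepsilon\|^2$. Since $\mathrm H_Iu_I=0$,

$$\ell(I)=d(I)+\|\mathrm H_I\varepsilon\|^2,\qquad D(I)=d(I)+2u_I'\varepsilon-\|\mathrm H_I\varepsilon\|^2, \tag{4.2}$$

and for fixed $I$ the variables $u_I'\varepsilon\sim\mathrm N(0,d(I))$ and $\|\mathrm H_I\varepsilon\|^2\sim\chi^2_{|I|}$ are independent. Define

$$\begin{aligned}
U(I)&=\tfrac h2\big[(1-h)\ell(I)-D(I)\big]=\big[-hu_I'\varepsilon-\tfrac{h^2}2d(I)\big]+\tfrac{h(2-h)}2\|\mathrm H_I\varepsilon\|^2,\\
V&=\tfrac h2\big[D(J)-(1+h)d(J)\big]=\big[hu_J'\varepsilon-\tfrac{h^2}2d(J)\big]-\tfrac h2\|\mathrm H_J\varepsilon\|^2 .
\end{aligned}$$

The exponential of each bracket on the far right has mean one. Also $\mathrm Ee^{s\chi^2_k/2}=(1-s)^{-k/2}$ for $s<1$, and $1-h(2-h)=(1-h)^2$. Hence, for fixed $I$,

$$\mathrm E_{\theta_0}e^{U(I)}=(1-h)^{-|I|}\le 2^{|I|},\qquad \mathrm E_{\theta_0}e^V\le1. \tag{4.3}$$

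As $Q(I)=D(I)+\operatorname{pen}(I)+\|\varepsilon\|^2$, the definitions give

$$\tfrac h2T-V=U(I)-\tfrac52v(I)+\tfrac h2[Q(I)-Q(J)].$$

When we average over $I$, the weight bound (4.1) cancels the last term. By (4.3) and $\binom pk\le(ep/k)^k$,

$$\mathbb E\,e^{hT/2-V}\le\sum_{I\in\mathcal I}2^{|I|}e^{-5v(I)/2}\le\sum_{k=1}^p2^k\Big(\frac{ep}k\Big)^{-3k/2}\le\sum_{k\ge1}(2e^{-3/2})^k\le1,$$

because $e^{3/2}>4$. The Cauchy–Schwarz inequality now gives $(\mathbb Ee^{hT/4})^2\le\mathbb Ee^{hT/2-V}\,\mathbb Ee^V\le1$. □

**PROOF OF THEOREM 1.** Take $h=1/2$ and $J=I_o^1(\theta_0)$. By (2.2),

$$2T\ge\ell(I)+4v(I)-3d(J)-2Av(J)\ge \ell(I)+4v(I)-2Ar^2 .$$

Lemma 1 and Jensen's inequality give $\mathbb ET\le0$, so

$$\mathbb E\,[\ell(I)+4v(I)]\le2Ar^2. \tag{4.4}$$

By (2.1), $\mathbb E\|\mathrm X\theta-f\|^2\le\mathbb E[\ell(I)+|I|]\le2Ar^2$. The first claim follows by Markov's inequality and the second by Jensen's. □

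**PROOF OF THEOREM 2.** The EBMS case of (4.4) gives $\mathrm E_{\theta_0}\hat\rho^2\le Ar^2/2$. Thus the size relation holds with $L^2=A/(2\epsilon_2)$.

For coverage, let $\theta_0\in\Theta_{\rm eb}(t,\tau)$ and take

$$J=I_o^\tau(\theta_0),\qquad h=\frac{\tau-A}{2(\tau+2t)}\in(0,1/2).$$

By (4.2) and the definition of the $\tau$-oracle, $\ell(I)\ge d(I)\ge d(J)+\tau v(J)-\tau v(I)$. Insert this in $T$, and use $\operatorname{pen}(I)\ge0$, $\operatorname{pen}(J)\le Av(J)$ and the EBR inequality $d(J)\le tv(J)$:

$$\begin{aligned}
T&\ge\big[\tau-A-h(\tau+2t)\big]v(J)-\Big(\tau+\frac5h\Big)v(I)\\
&=\frac{\tau-A}2\,v(J)-\Big(\tau+\frac5h\Big)v(I).
\end{aligned} \tag{4.5}$$

Lemma 1 gives $\mathbb P(T>4x/h)\le e^{-x}$ for $x>0$. Since $v(I)\ge1$ and $r^2\le d(J)+v(J)\le(1+t)v(J)$, it follows that

$$\mathbb P\big(r^2>Kv(I)\big)\le e^{-x},\qquad K=\frac{2(1+t)}{\tau-A}\Big(\tau+\frac{5+4x}h\Big). \tag{4.6}$$

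In the EBMS case, $v(I)=\hat\rho^2$. Combining that case with Theorem 1 for either center,

$$\begin{aligned}
\mathrm P_{\theta_0}\big(\|\mathrm X\hat\theta-f\|>M\hat\rho\big)&\le \mathrm P_{\theta_0}(r^2>K\hat\rho^2)+\mathrm P_{\theta_0}\big(\|\mathrm X\hat\theta-f\|^2>M^2r^2/K\big)\\
&\le e^{-x}+2AK/M^2 .
\end{aligned}$$

We may assume $\epsilon_1<1$. Choose $x=\log(2/\epsilon_1)$ and $M^2=4AK/\epsilon_1$. □

This completes the proof of the main theorem. The two remaining proofs concern the additional statements.

**PROOF OF THEOREM 3.** Let $\mathbb P$ be built from $\tilde\pi$. If $\tilde\rho\ge Lr$, then $\tilde\pi(\|\mathrm X\theta-\mathrm X\hat\theta\|\ge Lr\,|\,Y)\ge\gamma$. The proof of Theorem 1 gives $\mathbb E\|\mathrm X\theta-\mathrm X\hat\theta\|^2\le8Ar^2$. Hence $\mathrm P_{\theta_0}(\tilde\rho\ge Lr)\le8A/(\gamma L^2)$, which proves the size relation.

Let $Z$ be standard normal in $\mathbb R^k$, with $k\ge1$, and let $m\in\mathbb R^k$ and $0<\delta<1/e$. The density of $Z$ is at most $(2\pi)^{-k/2}$, so

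$$\mathrm P(\|Z+m\|^2\le\delta k)\le e^{k/2}\,\mathrm Ee^{-\|Z+m\|^2/(2\delta)}\le(e\delta)^{k/2}\le\sqrt{e\delta}.$$

Put $c=\kappa/(1+\kappa)$ and $s^2=c\delta r^2/(K\log(ep))$. On the event $\{r^2\le Kv(I)\}$ we have $s^2\le c\delta|I|$. By (2.1), the last display applies conditionally on $(Y,I)$ to $c^{-1/2}\mathrm H_I(\mathrm X\theta-\mathrm X\hat\theta)$, with $k=|I|$. Together with (4.6), this shows that under EBR

$$\mathbb P(\|\mathrm X\theta-\mathrm X\hat\theta\|\le s)\le e^{-x}+\sqrt{e\delta}.$$

If $\tilde\rho<s$, the event in this display has posterior probability at least $1-\gamma$. If $\tilde\rho\ge s$, noncoverage forces $\|\mathrm X\hat\theta-f\|^2>M^2c\delta r^2/K$. The probability of noncoverage is therefore at most

$$\frac{e^{-x}+\sqrt{e\delta}}{1-\gamma}+\frac{2AK}{c\delta M^2}.$$

Take $x$ large and $\delta$ small, and then $M$ large. □

**PROOF OF PROPOSITION 1.** Let $\tau>A-1$. In (4.3) we actually have $\mathrm E_{\theta_0}e^V=(1+h)^{-|J|/2}\le e^{-h(1-h)|J|/2}$. Thus Lemma 1 holds with $T+(1-h)|J|$ in place of $T$. Since $\log(1+\kappa)\ge1$,

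$$\operatorname{pen}(J)-(1-h)|J|\le(A-1+h)v(J).$$

The coefficient of $v(J)$ in the first line of (4.5) becomes $\tau-A+1-h(\tau+2t+1)$. This is positive for small $h$, and coverage follows as before.

Now let $\tau\le A-1$. Take $n=p\to\infty$ and $a=\sqrt{(A-1)p+1}$, and let $e_1,\dots,e_p$ be the standard basis. Let $\mathrm X$ have columns

$$X_i=e_i\quad(i<p),\qquad X_p=e_1+\dots+e_{p-1}+e_p/a .$$

This matrix is invertible, so we can choose $\theta_0$ with $f=ae_p$. Write $F=\{1,\dots,p\}$. If $I\ne F$, every $z$ in the range of $\mathrm H_I$ satisfies

$$|z_p|\le\|z\|/a. \tag{4.7}$$

Indeed, either $p\notin I$ and $z_p=0$, or $z_p=z_j/a$ for an index $j<p$ outside $I$. Therefore $\|\mathrm H_If\|\le1$ and $d(I)\ge(A-1)p\ge\tau v(F)$. As $d(F)=0$, the unique $\tau$-oracle is $F$, and $\theta_0\in\Theta_{\rm eb}(t,\tau)$ for every $t>0$.

We have $\mathrm E_{\theta_0}\|Y\|^2=Ap+1$. By the central limit theorem, the event $G=\{\|Y\|^2\le Ap-p^{1/4}\}$ has probability tending to $1/2$. Since $Q(F)=Ap$, on $G$ we have

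$$Q(F)-Q(\{1\})\ge p^{1/4}-A\log(ep)\to\infty .$$

Hence, uniformly on $G$, $\hat\pi(F|Y)\to0$, and $\hat I\ne F$ for large $p$. By (4.7),

$$|(\mathrm X\hat\theta)_p|\le\big(a^{-1}+\hat\pi(F|Y)\big)\|Y\|=o(\sqrt p)$$

on $G$. So $\|\mathrm X\hat\theta-f\|\ge a/2$ there for large $p$.

On the same event, $Q(\hat I)\le Q(\{1\})$ and (2.2) give

$$12v(\hat I)\le\|\mathrm H_{\hat I}Y\|^2+A\log(ep)\le2+2\|\mathrm H_{\hat I}\varepsilon\|^2+A\log(ep).$$

Thus $2\hat\rho^2\le2+2W+A\log(ep)$, where $W=\max_I\{\|\mathrm H_I\varepsilon\|^2-5v(I)\}$. Moreover,

$$\mathrm Ee^{2W/5}\le\sum_I5^{|I|/2}e^{-2v(I)}\le\sum_{k\ge1}(\sqrt5/e)^k<\infty .$$

On $G$, therefore, $\hat\rho$ is of order at most $\sqrt{\log p}$ in probability, while the error of the center is of order at least $\sqrt p$. For every fixed $M$, the lower limit of the noncoverage probability is at least $1/2$. □
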